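# A Necessary and Sufficient Constraint Qualification for a Sequential Linear Programming Hybrid Algorithm with Analytic Constraints and Compact Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hallabi's convergence theory for sequential linear programming seeks to replace linear independence of the constraint gradients by consistency of the linearized constraints. We determine how far this can go when the constraints are analytic near a compact feasible set. Suppose that the algorithm is to be defined at almost every nearby point, and that runs staying nearby are to accumulate only at Karush-Kuhn-Tucker points, for every $C^1$ objective. We prove that this holds if and only if, at every feasible point, the gradients become independent once equations that are locally constant-coefficient combinations of the others are deleted. With fewer equations than variables, the failing runs use exact singular values, uniquely solvable linear programs, a fixed backtracking factor and a constant penalty parameter. It follows that a compact connected set has such a reliable formulation exactly when it is an analytic manifold with trivial normal bundle.

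**Key Words:** Sequential Linear Programming, Constraint Qualification, Consistency, Linesearch, Counterexample, Normal Bundle.

**Subject Classifications:** 65K05, 90C30, 90C55

## 1. Introduction

This paper concerns the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. We write $J=\nabla h^T$ for the Jacobian and $S=h^{-1}(0)$ for the feasible set. El Hallabi [6] combines Vardi's translation of the linearized constraints [14] with a linear programming subproblem and a linesearch. His Theorem 5.4 asserts that every accumulation point of the resulting algorithm, SLPIHA, is a Karush-Kuhn-Tucker (KKT) point. In place of linear independence, it assumes that

$$
h(x)+J(x)s=0 \tag{1.2}
$$

is consistent at the iterates and that $J\ne0$ at their accumulation points.

We ask which constraint systems really have this property. Our hypotheses are:

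**A.1)** $h$ is of class $C^2$, and $S$ is nonempty and compact.

**A.2)** $h$ is real analytic on a neighborhood of $S$.

The answer is that the only harmless degeneracy is the repetition of equations, up to linear combinations with constant coefficients. For *each* other system there are two possibilities. Either (1.2) is inconsistent almost everywhere near a component of $S$, or some $C^1$ objective makes the algorithm converge to a non-KKT point. In particular, Theorem 5.4 of [6] is false as stated. For some feasible sets, such as the real projective plane, no formulation satisfying A.1 and A.2 avoids the difficulty.

Methods that enforce linearized constraints are known to fail on particular problems. Examples are due to Powell [11], Wächter and Biegler [15], and Byrd, Marazzi and Nocedal [4]. Andreani, Martínez and Santos [2] showed that Newton iterates can approach a minimizer while the gradient of the Lagrangian does not tend to zero for any choice of multipliers. In these examples the constraints are chosen to produce the failure. Here they are given, and only the objective and the starting point may be chosen.

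Necessity "for every objective" goes back to Gould and Tolle [7], who treated local minimizers. The closest result we know is that of Andreani, Martínez, Ramos and Silva [1]. They identify the weakest condition under which all approximate KKT sequences have KKT limits. Their necessity argument may use any such sequence, so it does not show that a given algorithm fails when the condition is violated. Our sequences must be produced by the subproblem, the penalty update and the linesearch themselves.

Section 2 states the algorithm and proves sufficiency. Section 3 finds an arc that ends at a rank-deficient point and along which $h$ keeps a fixed direction. Section 4 follows this arc with vertices of the subproblem. Section 5 constructs the objective and proves the main results, and Section 6 discusses their limits. Choosing the iterates before the objective is a familiar device; see Mascarenhas [10].

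## 2. The Algorithm and Essential Regularity

In this section we recall SLPIHA and introduce the condition that governs it. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is any fixed norm on $\mathbb R^m$. We write $\sigma(x)$ for the smallest positive singular value of $J(x)$, $J^+$ for the pseudoinverse, and $P(x)$ for the orthogonal projector onto $\ker J(x)$.

Fix constants $0<c_1<1$, $0<c_3<c_4<1<c_5$, $\rho>0$ and $0<\Delta_{\min}<\Delta_{\max}$. The initial penalty parameter is $\rho$, and $\Delta_0\in[\Delta_{\min},\Delta_{\max}]$. At a non-KKT point $x_k$, put $g_k=\nabla f(x_k)$ and $h_k=h(x_k)$.

STEP 1. If $h_k=0$, put $\alpha_k=1$. Otherwise choose $0<\omega_k\le\sigma(x_k)$ and put $\alpha_k=\min\{1,\Delta_k\omega_k/(\sqrt2\,|h_k|)\}$.

STEP 2. Find a feasible point $s_k$, optimal to within $\epsilon_k$, of

$$
\text{minimize } g_k^Ts\quad\text{subject to}\quad \alpha_kh_k+J(x_k)s=0,\quad |s|_\infty\le\Delta_k. \tag{2.1}
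$$

Here $\epsilon_k=\beta_k\alpha_k\|h_k\|$ if $h_k\ne0$, with $\beta_k\ge0$. If $h_k=0$, then $\epsilon_k=\beta_k|s_k|_\infty$, and $g_k^Ts_k<0$ is required.

STEP 3. Put $\bar\mu_k=2\max\{0,g_k^Ts_k/(\alpha_k\|h_k\|)\}$, or $\bar\mu_k=0$ if $h_k=0$. Keep $\mu_k=\mu_{k-1}$ if $\mu_{k-1}\ge\bar\mu_k+\rho$. Otherwise put $\mu_k=\bar\mu_k+2\rho$.

STEP 4. Let $\Phi_k=f+\mu_k\|h\|$. Starting from $t=1$, multiply $t$ by factors in $[c_3,c_4]$ until

$$
\Phi_k(x_k+ts_k)-\Phi_k(x_k)\le c_1t\,\big(g_k^Ts_k-\mu_k\alpha_k\|h_k\|\big). \tag{2.2}
$$

Call the result $t_k$, and put $x_{k+1}=x_k+t_ks_k$.

STEP 5. Update the radius as in [6]. We use only that $\Delta_{k+1}\in[\Delta_{\min},\Delta_{\max}]$ and $\Delta_{k+1}\le\max\{\Delta_k,c_5t_k|s_k|_\infty\}$.

**DEFINITION 2.1.** A *run* is an infinite sequence generated by these steps such that (1.2) is consistent at every iterate, $\beta_k\to0$, and $\omega_k$ tends to zero only along subsequences on which $\sigma(x_k)$ does. It is *exact with factor* $\theta\in[c_3,c_4]$ if $\Delta_0=\Delta_{\min}$, $\omega_k=\sigma(x_k)$, $\beta_k=0$, and every factor in STEP 4 is $\theta$.

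The condition on $\omega_k$ excludes runs that stall merely because a healthy singular value is badly underestimated.

**DEFINITION 2.2.** The system $h$ is *reliable* if $S$ has a neighborhood $U$ such that

(i) (1.2) is consistent at almost every point of $U$, and

(ii) for every $f\in C^1(\mathbb R^n)$, every accumulation point of every run contained in $U$ is a KKT point.

**DEFINITION 2.3.** The system $h$ is *essentially regular* at $z\in S$ if $h(x)\in\operatorname{range}J(z)$ for all $x$ near $z$.

Equivalently, some of the $h_i$ have independent gradients at $z$, and near $z$ the others are linear combinations of these with constant coefficients. In that case $\operatorname{range}J(x)=\operatorname{range}J(z)$ near $z$. Thus the rank is constant and (1.2) is consistent there.

The next proposition is the part of the theory in [6] that survives. Its proof is standard.

**PROPOSITION 2.1.** *Let $f$ and $h$ be $C^1$. Let $C$ be a compact set on which (1.2) is consistent and the restriction of $\operatorname{rank}J$ is locally constant. Then every accumulation point of a run contained in $C$ is a KKT point.*

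*Proof.* The maps $J^+$ and $P$ are continuous on $C$, and $\sigma$ is bounded away from zero on $C\setminus S$. Hence $\alpha_k$ is bounded away from zero. The vector $s_k^0=-\alpha_kJ(x_k)^+h_k$ is feasible for (2.1), and $|s_k^0|\le\Delta_k/\sqrt2$. It stays feasible when we add a vector of $\ker J(x_k)$ of length $\Delta_{\min}/4$. Therefore

$$
g_k^Ts_k\le g_k^Ts_k^0-\tfrac14\Delta_{\min}|P(x_k)g_k|+\epsilon_k. \tag{2.3}
$$

This bounds $\bar\mu_k$. Every increase of $\mu_k$ exceeds $\rho$, so $\mu_k$ is eventually constant.

STEP 3 gives

$$
D_k:=\mu_k\alpha_k\|h_k\|-g_k^Ts_k\ge|g_k^Ts_k|+\rho\alpha_k\|h_k\|.
$$

The left side of (2.2) is $-tD_k+o(t)$, uniformly in $k$. If $D_k\ge\varepsilon>0$ infinitely often, the corresponding $t_k$ are bounded away from zero. The merit function then tends to $-\infty$ on $C$, which is impossible. So $D_k\to0$, and hence $h_k\to0$ and $g_k^Ts_k\to0$. Now (2.3) gives $P(x_k)g_k\to0$, and continuity completes the proof. □

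## 3. Arcs with a Fixed Residual Direction

From now on we assume A.1 and A.2. The set $S$ has finitely many components. Fix one of them, $Z$, and a connected open set $W$ on which $h$ is analytic, with $W\cap S=Z$.

Let $R$ be the maximal rank of $J$ on $W$. We have $R\ge1$, since otherwise $W=Z$ would be compact. Put

$$
\Omega=\{x\in W:\operatorname{rank}J(x)=R\}.
$$

Let $\Omega'\subset\Omega$ be the set where every minor of $J$ that is not identically zero on $W$ is nonzero. Both sets are complements of proper analytic subsets of $W$.

**LEMMA 3.1.** *Either (1.2) is inconsistent at almost every point of $W$, or it is consistent at every point of $\Omega$. In the second case, $h(W)\subset\operatorname{range}J(z_1)$ for every $z_1\in Z\cap\Omega$.*

*Proof.* If some minor of order $R+1$ of the matrix $[J\ \ h]$ is not identically zero, then (1.2) is inconsistent off the zero set of that minor. Otherwise $[J\ \ h]$ has rank $R$ on $\Omega$, which means consistency there.

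In the second case let $z_1\in Z\cap\Omega$ and $E=\operatorname{range}J(z_1)$. By the constant rank theorem, $h$ maps a neighborhood of $z_1$ onto a graph $\{y+w(y)\}$ over a ball about $0$ in $E$. Here $w$ takes values in $E^\perp$, $w(0)=0$ and $Dw(0)=0$. The tangent space of the graph at $h(x)$ is $\operatorname{range}J(x)$, so consistency says that $Dw(y)y=w(y)$. Thus $w(ty)/t$ does not depend on $t\in(0,1]$, and letting $t\to0$ gives $w=0$. Analytic continuation gives $h(W)\subset E$. □

The Newton flow preserves $h/|h|$. Using this fact together with a generic choice of direction is the idea behind Smale's global Newton method [13]. We use it to reach a singular point.

Below, *definable* means globally subanalytic. We use the following standard facts; see [5].

- Definable sets split into finitely many analytic cells, and dimension is additive over fibers of constant dimension.
- A definable map of rank at most $r$ on each cell has an image of dimension at most $r$.
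- A definable family of nonempty sets has a definable selection.
- A definable function of one variable has a convergent Puiseux expansion at an endpoint of its domain.

**LEMMA 3.2.** *Suppose that (1.2) is consistent on $\Omega$ and that $h$ is not essentially regular at some point of $Z$. Let $U\subset W$ be an open neighborhood of $Z$. Then there are $z\in U\setminus\Omega$, unit vectors $u\in\mathbb R^m$ and $e\in\mathbb R^n$, and a definable analytic arc $\gamma:(0,\xi_0]\to U\cap\Omega'$ such that*

$$
h(\gamma(\xi))=\tau(\xi)u,\qquad \tau>0,\qquad \tau'>0,\qquad e^T(\gamma(\xi)-z)=\xi. \tag{3.1}
$$

*For some $a\in(0,\frac12]$ and some projector $P_0$, as $\xi\to0$,*

$$
\gamma\to z,\quad \gamma'\to e,\quad P(\gamma)\to P_0,\quad P_0e=0,\quad \frac{d}{d\xi}P(\gamma)=O(\xi^{2a-1}). \tag{3.2}
$$

*The point $z$ can be taken feasible if $Z\cap\Omega\neq\emptyset$, or if (1.2) is consistent at every point near $Z$.*

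*Proof.* Let $N\subset U$ be a neighborhood of $Z$ that is a finite union of closed balls. Then $h|_N$ is definable, and $\eta=\min_{\partial N}|h|$ is positive.

*Choice of $u$.* Consider the exceptional values

$$
B=h(N\setminus\Omega)\ \cup\ \big\{y:\dim\big(h^{-1}(y)\cap(N\setminus\Omega')\big)\ge n-R\big\}.
$$

The first part has dimension at most $R-1$ by the rank bound. So does the second, because $\dim(N\setminus\Omega')\le n-1$. Hence the unit vectors whose positive rays meet $B$ in an infinite set form a set of dimension at most $R-2$. A negative bound means that the set is empty.

Let $\varphi=h/|h|$, and let $N_0=\{x\in N\cap\Omega:0<|h(x)|<\eta\}$. This set is nonempty and open, so $\dim h(N_0)=R$ and $\dim\varphi(N_0)\ge R-1$. Choose $u\in\varphi(N_0)$ whose ray meets $B$ in a finite set.

If (1.2) is consistent everywhere near $Z$, take $N$ inside that region. On $N\setminus S$ the derivative $D\varphi=|h|^{-1}(I-\varphi\varphi^T)J$ then has rank equal to $\operatorname{rank}J-1$. So we may also require

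$$
u\notin\varphi\big(N\setminus(\Omega\cup S)\big), \tag{3.3}
$$

because this set has dimension at most $R-2$.

*Choice of $z$.* Let $\Lambda=\{x\in N_0:\varphi(x)=u\}$. We find $z\notin\Omega$ that is a limit of points $x\in\Lambda$ with $|h(x)|>\tau_*:=|h(z)|$.

Suppose first that $Z\cap\Omega\ne\emptyset$. By Lemma 3.1, $h$ maps $W$ into a subspace $E$ of dimension $R$, and $h$ is essentially regular on $Z\cap\Omega$. Thus $Z\cap\Omega$ is a nonempty, proper, relatively open subset of the connected set $Z$. It has a boundary point $z\in Z\setminus\Omega$. The map $h:\Omega\to E$ is a submersion and $u\in E$. Hence $Z\cap\Omega\subset\overline\Lambda$, and so $z\in\overline\Lambda$.

Suppose next that $Z\cap\Omega=\emptyset$. A solution of $\dot x=-J^+h$ starting in $\Lambda$ satisfies $\dot h=-h$ and stays in $\Lambda$ for a short time. So $\inf_\Lambda|h|$ is not attained. Let $z$ be a limit of a minimizing sequence. If $h(z)=0$, then $z\in Z$, so $z\notin\Omega$. If $h(z)\neq0$, then again $z\notin\Omega$, since otherwise $z\in\Lambda$. Condition (3.3), when imposed, excludes $h(z)\ne0$.

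*Choice of $\gamma$.* Let $F_\tau=\{x\in N:h(x)=\tau u\}$. By definability, $F_\tau$ is nonempty for all $\tau$ slightly larger than $\tau_*$, and $\operatorname{dist}(z,F_\tau)\to0$ as $\tau\downarrow\tau_*$. For such $\tau$ we have $\tau<\eta$ and $\tau u\notin B$. Hence $F_\tau$ is a compact manifold of dimension $n-R$ with tangent spaces $\ker J$, and $F_\tau\cap\Omega'$ is dense in it.

A point $x\in F_\tau$ nearest to $z$ satisfies $x\ne z$ and $P(x)(x-z)=0$. By density, the set

$$
\big\{x\in F_\tau\cap\Omega':\ |x-z|<2\operatorname{dist}(z,F_\tau),\ \ |P(x)(x-z)|<(\tau-\tau_*)|x-z|\big\}
$$

is nonempty. Select $\gamma$ from it definably in $\tau$. By the Puiseux expansions, $(\gamma-z)/|\gamma-z|$ and the unit tangent have a common limit $e$, and $P(\gamma)$ has a limit $P_0$. The last inequality gives $P_0e=0$. Reparametrize by $\xi=e^T(\gamma-z)$. The remaining assertions follow by termwise differentiation. □

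## 4. Following an Arc with Vertex Steps

In this section we turn the arc into a sequence of steps. Errors in the direction of $h$ cannot be corrected to first order, so we construct the sequence backward and let the starting point absorb them. The first lemma is a discrete form of the infinite-time relaxation theorem of Ingalls, Sontag and Wang [8]. Its choice of fields is the extremal aiming rule of [9].

**LEMMA 4.1.** *Let $V_1,\dots,V_\nu$ be locally Lipschitz vector fields on an open set $O$. Let $\Gamma:[0,T_*)\to O$, with $T_*\le\infty$, be a $C^1$ curve such that $\Gamma'\in\operatorname{conv}\{V_i(\Gamma)\}$. Let $0=T_0<T_1<\cdots$ tend to $T_*$, and put $\Gamma_j=\Gamma([T_j,T_{j+1}])$. Given $\theta\in(0,1)$ and numbers $\delta_j>0$, there are a sequence in $O$,*

$$
x_{k+1}=x_k+t_kV_{i_k}(x_k),\qquad t_k\in\{\theta,\theta^2,\dots\},
$$

*and nondecreasing indices $j(k)\to\infty$, such that $t_k\le\delta_{j(k)}$ and $\operatorname{dist}(x_k,\Gamma_{j(k)})\le\delta_{j(k)}$.*

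*Proof.* Decrease $\delta_j$ so that the closed $\delta_j$-neighborhood $C_j$ of $\Gamma_j$ lies in $O$. Fix $j$ and $0<r<\delta_j/2$. Let $M$ be a bound and $L$ a Lipschitz constant for the fields on $C_j$.

Let $t\le\delta_j$ be a small power of $\theta$, and put $l_*=\lfloor(T_{j+1}-T_j)/t\rfloor\ge1$. Write $a_l$ and $a_l'$ for the values of $\Gamma$ and $\Gamma'$ at $T_{j+1}-lt$. Start from any $y_0$ with $|y_0-a_0|\le r'$, where $r'>0$ will be chosen below.

Suppose that $w_l=y_l-a_l$ satisfies $|w_l|\le r$. Since $a_l'$ is a convex combination of the $V_i(a_l)$, some $i$ satisfies

$$
w_l^T\big(V_i(a_l)-a_l'\big)\ge0.
$$

If $tM\le\delta_j/2$, the map $x\mapsto y_l-tV_i(x)$ sends the closed ball of radius $tM$ about $y_l$ into itself. Brouwer's theorem gives $y_{l+1}\in C_j$ with $y_l=y_{l+1}+tV_i(y_{l+1})$. Uniformly as $t\to0$,

$$
\big|w_{l+1}-w_l+t\big(V_i(a_l)-a_l'\big)\big|\le Lt|w_l|+o(t),
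$$

and therefore $|w_{l+1}|^2\le(1+2Lt)|w_l|^2+o(t)$. By induction,

$$
|w_l|^2\le \exp\big(2L(T_{j+1}-T_j)\big)\big(r'^2+o(1)\big)\le r^2/4\qquad(l\le l_*),
$$

provided $r'$ and $t$ are small. We may also assume $|a_{l_*}-\Gamma(T_j)|\le r/2$. Thus every point within $r'$ of $\Gamma(T_{j+1})$ is reached from a point within $r$ of $\Gamma(T_j)$, by $l_*$ steps of size $t$ inside $C_j$.

Take $r_0=\delta_0/3$. Apply the construction successively with $r=r_j$, putting $r_{j+1}=\min\{r',\delta_{j+1}/3\}$. For each $j$, concatenation gives a finite sequence through the first $j+1$ intervals that ends at $\Gamma(T_{j+1})$. The size and number of the steps in each interval are the same for all these sequences. The $C_j$ are compact and there are finitely many fields, so a diagonal subsequence gives the result. □

For the rest of this section assume $R<n$, and take the arc of Lemma 3.2. Put $\Delta=\Delta_{\min}$. For $x\in\Omega\setminus S$ define

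$$
\alpha(x)=\min\Big\{1,\frac{\Delta\sigma(x)}{\sqrt2\,|h(x)|}\Big\},\qquad Q(x)=\{s:\alpha(x)h(x)+J(x)s=0,\ |s|_\infty\le\Delta\}.
$$

Along the arc put

$$
Y(\xi)=-\alpha(\gamma(\xi))\frac{\tau(\xi)}{\tau'(\xi)}\gamma'(\xi).
$$

By (3.1), $JY=-\alpha h$, and so $|(I-P)Y|\le\Delta/\sqrt2$. By (3.2), $|PY|=o(|Y|)$. Hence $|Y|\le3\Delta/4$ for small $\xi$.

Being definable and bounded, $Y$ has a limit $Y_0$, and $e^TY_0\le0$. If $z$ is feasible, the Puiseux expansion of $\tau$ gives $\tau/\tau'\to0$, so $Y_0=0$.

**LEMMA 4.2.** *After decreasing $\xi_0$, there are an open set $O\subset\Omega'\setminus S$ containing the arc and vectors $d_1,\dots,d_\nu$ with the following properties.*

*(i) For $x\in O$, the function $d_i^Ts$ has a unique minimizer $V_i(x)$ on $Q(x)$, and $V_i$ is locally Lipschitz.*

*(ii) For $x\in O$, the unit vector $\hat d_i(x)=P(x)d_i/|P(x)d_i|$ is defined, and $\hat d_i(x)^TV_i(x)\le-\Delta/4$.*

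*(iii) $V_i(\gamma(\xi))$ tends to a vector $q_i$ with $e^Tq_i\le0$.*

*(iv) $Y(\xi)\in\operatorname{conv}\{V_i(\gamma(\xi))\}$.*

*Proof.* Let $K_0=\operatorname{range}P_0$. The point $Y_0$ is interior to the cube $[-\Delta,\Delta]^n$. Hence $Q(\gamma(\xi))$ converges in Hausdorff distance to the polytope

$$
Q_0=(Y_0+K_0)\cap[-\Delta,\Delta]^n.
$$

Let $q_1,\dots,q_\nu$ be its vertices. Since $e\perp K_0$, we have $e^Tq_i=e^TY_0\le0$.

For an index set $I$, let $\ell_I(x)$ be the space of vectors of $\ker J(x)$ supported in $I$. On $\Omega'$ it has constant dimension and varies continuously. Retain those $I$ for which it is a line. There is at least one, because $R<n$, and every edge of $Q(x)$ is parallel to one of these lines. Each line has a limit along the arc.

The vectors whose unique minimizer on $Q_0$ is $q_i$ form a nonempty open set. Choose $d_i$ in it, orthogonal to none of the limit lines. Let $O$ be the set of $x\in\Omega'\setminus S$ at which no $d_i$ is orthogonal to a retained line $\ell_I(x)$. It is open and contains $\gamma(\xi)$ for small $\xi$.

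For $x\in O$ no edge of $Q(x)$ is optimal, so $V_i(x)$ is unique. The polytope $Q(x)$ varies continuously, since it contains the interior point $-\alpha J^+h$ of the cube. Hence $V_i$ is continuous. The Hausdorff convergence above gives (iii).

Each vertex is a basic solution: $n-R$ coordinates equal $\pm\Delta$, and the others are determined by $R$ independent columns of $J$. There are finitely many basic solutions, and each is a locally Lipschitz function on $\Omega'\setminus S$. A continuous selection from finitely many locally Lipschitz functions is locally Lipschitz [12]. This proves (i).

The definition of $O$ gives $Pd_i\ne0$. The point $V_i$ also minimizes $\hat d_i^Ts$ on $Q(x)$. Comparison with $-\alpha J^+h-\frac\Delta4\hat d_i\in Q(x)$ gives (ii).

If (iv) failed for arbitrarily small $\xi$, separation would give unit vectors $w\in\ker J(\gamma(\xi))$ with $w^T(V_i-Y)\le0$ for all $i$. In the limit, a unit vector $w\in K_0$ would satisfy $w^T(q_i-Y_0)\le0$ for all $i$. This contradicts $Y_0+\frac\Delta4w\in Q_0$. □

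## 5. Necessity of Essential Regularity

In this section we construct the objective in two stages. First we make the merit function strictly convex, so that its difference quotients along a ray increase with the steplength. Then we alter the gradient at each iterate without changing any value seen by the linesearch. This selects the desired vertex and places the threshold of (2.2) just above the desired steplength.

Translate the point $z$ of Lemma 3.2 to the origin. If it is infeasible, put $v=0$. If it is feasible, choose

$$
v\in\ker P_0,\qquad v^Te>0,\qquad v\notin\operatorname{range}J(z)^T. \tag{5.1}
$$

This is possible because $\ker P_0$ contains $e$ and has dimension $R>\operatorname{rank}J(z)$.

**LEMMA 5.1.** *Let $K>0$. After decreasing $\xi_0$, there is $f_0\in C^1(\mathbb R^n)$ such that $f_0-\frac K2|\cdot|^2$ is convex, $\nabla f_0(0)=v$, and, along the arc,*

$$
P(\gamma)\nabla f_0(\gamma)=0,\qquad \nabla f_0(\gamma)^T\gamma'>0.
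$$

*Proof.* We use a consequence of Azagra and Mudarra [3, Theorem 1.10]. Let $F$ be a function and $H$ a continuous vector field on a compact set. If $F(x)-F(y)>H(y)^T(x-y)$ for all distinct $x,y$ in the set, then $F$ has a convex $C^1$ extension to $\mathbb R^n$ whose gradient on the set is $H$.

Put

$$
G(\xi)=\big(I-P(\gamma(\xi))\big)(v+\xi^ae),\qquad H=G-K\gamma,
$$

with $\gamma(0)=0$ and $G(0)=v$. By (3.2), $H$ is continuous at $0$, and $H'(\xi)=a\xi^{a-1}(e+o(1))$. For small $\xi_0$ we therefore have $H'(r)^T\gamma'(s)>0$ for all $r,s\in(0,\xi_0]$.

Define $F(\gamma(\xi))=\int_0^\xi H^T\gamma'$. For distinct $\xi,\zeta\in[0,\xi_0]$,

$$
F(\gamma(\zeta))-F(\gamma(\xi))-H(\xi)^T\big(\gamma(\zeta)-\gamma(\xi)\big)=\int_\xi^\zeta\!\!\int_\xi^sH'(r)^T\gamma'(s)\,dr\,ds>0.
$$

Extend $F$ and put $f_0=F+\frac K2|\cdot|^2$. Then $\nabla f_0(\gamma)=G$. Finally, $G^T\gamma'\to v^Te>0$ if $z$ is feasible, and $G^T\gamma'=\xi^a(1+o(1))$ otherwise. □

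We can now prove the main result.

**THEOREM 5.1.** *Assume A.1 and A.2. Let $Z$ be a component of $S$ containing a point at which $h$ is not essentially regular, and define $W$, $R$ and $\Omega$ as in Section 3. Then one of the following holds.*

*(a) The system (1.2) is inconsistent at almost every point of $W$.*

*(b) For every neighborhood $U$ of $Z$ and every choice of the constants of the algorithm, there are $f\in C^1(\mathbb R^n)$ and a run in $U$, with $\mu_k=\rho$ for all $k$, that converges to a non-KKT point $z\in U$.*

*If (a) fails, the following also hold. The limit can be taken feasible when $Z\cap\Omega\neq\emptyset$ or when (1.2) is consistent everywhere near $Z$. When $R<n$, and in particular when $m<n$, the run can be taken exact with any prescribed factor $\theta$, with $f$ coercive and with every subproblem having a unique solution.*

*Proof.* Suppose that (a) fails. By Lemma 3.1, (1.2) is consistent on $\Omega$. We may assume that $U$ is open and contained in $W$. Take the arc of Lemma 3.2, with $z=0$ and $|\gamma|\le1$. Since $\operatorname{rank}J(0)<R$, we have $\sigma(x)\to0$ as $x\to0$ in $\Omega$.

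**Case 1: $R<n$.**

*A convex merit function.* Let $\mathcal B$ be the closed ball of radius $2+\sqrt n\,\Delta$ about $0$. The function $\|h\|$ is the maximum of $y^Th$ over the dual unit ball. The Hessians of these functions are bounded on $\mathcal B$ by some $L$. Apply Lemma 5.1 with $K=\rho L+1$, and also apply Lemma 4.2. Then $\Psi=f_0+\rho\|h\|$ is strictly convex on $\mathcal B$.

For $x\in O$ put

$$
b(x)=-\alpha(x)\nabla f_0(x)^TJ(x)^+h(x),\qquad p(x)=b(x)-\rho\alpha(x)\|h(x)\|.
$$

For every $s\in Q(x)$ we have

$$
\big((I-P(x))\nabla f_0(x)\big)^Ts=b(x). \tag{5.2}
$$

On the arc, $b=\nabla f_0^TY<0$, and so $p<0$. Moreover $p(\gamma(\xi))\to0$. Indeed, $b\to v^TY_0=0$, because $v=0$ or $Y_0=0$, and $\alpha|h|\le\Delta\sigma\to0$.

For $x\in O$ with $|x|\le2$, the quotient

$$
\psi_i(x,t)=\frac{\Psi(x+tV_i(x))-\Psi(x)}t
$$

is strictly increasing in $t\in(0,1]$. As $t\to0$ it converges to $\nabla f_0^TV_i-\rho\alpha\|h\|$, uniformly on compact subsets of $O$. On the arc this limit equals $p$, by (5.2) and Lemma 5.1.

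*The iterates.* Solve $\dot\xi=-\alpha\tau/\tau'$ from $\xi_0$ on its maximal interval, and put $\Gamma(T)=\gamma(\xi(T))$. Then $\Gamma'=Y$ and $\Gamma\to0$. By Lemma 4.2, Lemma 4.1 applies to $\Gamma$ and the $V_i$.

Write $s_k=V_{i_k}(x_k)$, $p_k=p(x_k)$, $\hat d_k=\hat d_{i_k}(x_k)$ and $\psi_k(t)=\psi_{i_k}(x_k,t)$. Each $\Gamma_j$ is compact, and $\delta_j$ may be chosen as small as we please. We can therefore arrange that, for every $k$,

$$
x_k\in U,\quad |x_k|\le2,\quad e^Tx_k>0,\quad c_5t_k\le1,\quad b(x_k)<0,\quad 2p_k<\psi_k(t_k)<c_1p_k, \tag{5.3}
$$

and that

$$
x_k\to0,\qquad p_k\to0,\qquad P(x_k)\nabla f_0(x_k)\to0,\qquad s_k-q_{i_k}\to0. \tag{5.4}
$$

The iterates are distinct, because $\Psi(x_{k+1})<\Psi(x_k)$.

*The gradients.* Choose $\lambda_k$ with

$$
\psi_k(t_k)<\lambda_k<\min\{\psi_k(t_k/\theta),\,c_1p_k\}, \tag{5.5}
$$

and define

$$
\kappa_k=\frac{\lambda_k/c_1-p_k}{\hat d_k^Ts_k},\qquad g_k=(I-P(x_k))\nabla f_0(x_k)+\kappa_k\hat d_k.
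$$

Lemma 4.2(ii), (5.3) and (5.5) give $0<\kappa_k\le8|p_k|/(c_1\Delta)$. Hence $w_k:=g_k-\nabla f_0(x_k)$ tends to zero by (5.4).

By (5.2) and Lemma 4.2(i), $s_k$ is the unique minimizer of $g_k^Ts$ on $Q(x_k)$. Also,

$$
g_k^Ts_k<0,\qquad c_1\big(g_k^Ts_k-\rho\alpha(x_k)\|h(x_k)\|\big)=\lambda_k. \tag{5.6}
$$

*The objective.* Let $X$ consist of all iterates and all trial points $x_k+\theta^ls_k$ with $t_k\le\theta^l\le1$. Each $k$ contributes finitely many points. By (5.4), every limit point of $X$ has the form $tq_i$ with $0\le t\le1$, and so lies in the half-space $e^Tx\le0$. Thus every $x_k$ is isolated in $X$.

Choose $r_k\in(0,1]$ so that the ball of radius $3r_k$ about $x_k$ contains no other point of $X$. Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. Put

$$
f(x)=f_0(x)+\sum_k\chi\Big(\frac{x-x_k}{r_k}\Big)\,w_k^T(x-x_k).
$$

The summands have disjoint supports that avoid $0$, and their $C^1$ norms are $O(|w_k|)$. So the series converges in $C^1(\mathbb R^n)$ to a bounded function, and $f$ is coercive. Moreover,

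$$
f=f_0\ \text{ on }X,\qquad \nabla f(x_k)=g_k,\qquad \nabla f(0)=v.
$$

*The run.* Suppose that the exact algorithm is at $x_k$, with radius $\Delta$ and penalty parameter $\rho$. The unique solution of (2.1) is $s_k$. By (5.6), STEP 3 keeps $\mu_k=\rho$, and at the trial points the test (2.2) reads $\psi_k(t)\le\lambda_k$.

By (5.5) and monotonicity, the test rejects $1,\theta,\dots,t_k/\theta$ and accepts $t_k$. Since $c_5t_k\le1$, the next radius is again $\Delta$. By induction, $\{x_k\}$ is the only exact run with factor $\theta$ from $x_0$. Its limit is either infeasible or, by (5.1), feasible and not a KKT point.

**Case 2: $R=n$.**

Now $P_0=0$. Choose $v$ as in (5.1), whether or not $z$ is feasible, and let $f(x)=v^Tx$. On $\Omega\setminus S$ put $V=-J^+h$. Since $J$ is injective there, the arc parametrized by $\dot\xi=-\tau/\tau'$ is an integral curve of $V$. Along it $v^TV<0$, if $\xi_0$ is small.

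Lemma 4.1 gives a sequence $x_{k+1}=x_k+a_kV(x_k)$ in $U$, with $0<a_k<1$ and $x_k\to0$. Put $\Delta=\Delta_{\min}$ and $s_k=a_kV(x_k)$. Taking the $\delta_j$ small, we can arrange that

$$
v^Ts_k<0,\qquad c_5|s_k|_\infty\le\Delta,\qquad \|h_{k+1}\|\le(1-c_1a_k)\|h_k\|,
$$

and that $\omega_k:=\sqrt2\,a_k|h_k|/\Delta\le\sigma(x_k)$.

Run the algorithm with $\Delta_0=\Delta$, $\beta_k=0$ and these $\omega_k$. Then $\alpha_k=a_k$, and $s_k$ is the only feasible point of (2.1). The unit step satisfies (2.2), and neither the radius nor the penalty parameter changes. Since $\sigma(x_k)\to0$, the condition on $\omega_k$ in Definition 2.1 holds. The limit is not a KKT point, by (5.1). □

**REMARK 5.1.** If $J$ does not vanish on $Z$ and $U$ is small, the run in (b) satisfies all four hypotheses H.1 to H.4 of [6]. For example, on $\mathbb R^3$ let

$$
h(x)=\big(r(x),\,(2+x^{(1)})\,r(x)\big),\qquad r(x)=|x|^2-1,
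$$

where $x^{(1)}$ is the first coordinate. Here $R=m=2$, so (a) fails. The rank on $S$ is one, and $h$ is not essentially regular. Thus Theorem 5.4 of [6] fails, even though the error bound $|h(x)|\ge\operatorname{dist}(x,S)$ holds. The argument in [6] breaks down at its inequality (5.4), because the smallest *positive* singular value is discontinuous where the rank changes.

**THEOREM 5.2.** *Under A.1 and A.2, and for any choice of the constants, $h$ is reliable if and only if it is essentially regular at every feasible point. If $m<n$, the equivalence remains true when Definition 2.2 is restricted to exact runs with one fixed factor.*

*Proof.* If $h$ is essentially regular on $S$, Proposition 2.1 applies to a small compact neighborhood of $S$. Otherwise apply Theorem 5.1. Alternative (a) contradicts Definition 2.2(i), and alternative (b) contradicts Definition 2.2(ii). □

Our last result shows that reformulating the constraints cannot always help.

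**THEOREM 5.3.** *Let $Z\subset\mathbb R^n$ be nonempty, compact and connected. There is a reliable system satisfying A.1 and A.2 with feasible set $Z$, for some $m$, if and only if $Z$ is an analytic submanifold with trivial normal bundle.*

*Proof.* Let $h$ be such a system. By Theorem 5.2, $\operatorname{range}J$ is locally constant on $Z$, and hence equals one subspace $E$. Near $Z$, the map $h$ is an analytic submersion into $E$. So $Z$ is an analytic submanifold, and $J$ identifies each normal space with $E$.

Conversely, approximate a continuous normal frame by polynomial vector fields $w_1,\dots,w_r$ whose normal components still form a frame. The nearest-point projection $\pi$ onto $Z$ is analytic on a tubular neighborhood. There the functions $\phi_i(x)=w_i(\pi(x))^T(x-\pi(x))$ have common zero set $Z$, and their gradients are independent on $Z$.

Let $\chi$ be a smooth function, compactly supported in the tube and equal to one near $Z$. Then $h=(\chi\phi_1,\dots,\chi\phi_r,1-\chi)$ has zero set $Z$, satisfies A.1 and A.2, and is essentially regular. □

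For example, the symmetric $3\times3$ matrices with $X^2=X$ and $\operatorname{tr}X=1$ form a real projective plane in $\mathbb R^6$. It is not orientable, so its normal bundle is not trivial. No polynomial or analytic system with this feasible set is reliable, however many equations it has.

The obstruction is not a lack of multipliers. Near any compact analytic submanifold, the system $h(x)=x-\pi(x)$ has $\ker J$ equal to the tangent space at each feasible point. Every local minimizer is then a KKT point.

## 6. Concluding Remarks

For analytic constraints with a compact feasible set, consistency extends the theory of SLPIHA beyond linear independence by exactly one case: redundancy with constant coefficients. When $m<n$, neither a larger radius $\Delta_{\min}$ nor a different exact linear programming solver changes this conclusion.

Compactness cannot simply be omitted from Theorem 5.1. On $\mathbb R^3$, the system $h(x,y,w)=(y,y^2\exp x)$ is consistent everywhere and is not essentially regular. Where $y\ne0$, the subproblem forces $s_x=\alpha$ and $s_y=-\alpha y$, and $\alpha\le\Delta_{\max}|y|\exp x$. Consider runs in the neighborhood of $S$ where this bound is below $1/2$. A bounded run with $y_0\neq0$ would have $\sum t_k\alpha_k<\infty$, so $y_k$ would have a nonzero limit, contradicting Proposition 2.1. A bounded run with $y_0=0$ stays in $S$, where that proposition applies. So no run in this neighborhood converges to a non-KKT point.

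The construction has limits. When $R<n$ the objective is shown only to be $C^1$, which is the class allowed in [6]. The starting point is specially chosen. When $R=n$ we use the freedom in STEP 1 to underestimate $\sigma$. We do not know whether Theorem 5.2 remains true for $C^2$ objectives, or for constraints that are smooth but not analytic.
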